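# Exact False Positive Rates for the Largest Consistent Hyper-Rectangle, with Applications to Statistical Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical verification, as proposed by Ha & Samad, learns a safe operating envelope by choosing a hyper-rectangle that contains no unsafe sample point and as many safe ones as possible. Vapnik-Chervonenkis (VC) analysis bounds its false positive probability by about $5.8\,m\ln n/n$ for $n$ points in $\mathbb R^m$. In this paper we ask what this probability actually is when the safe region is fixed and smooth. We show that it equals $(\Lambda+o_P(1))\ln n/n$, where $\Lambda$ is an explicit rational number determined by the way the largest safe hyper-rectangle touches the boundary of the region. The result holds for all strongly convex regions with log-concave inputs, and for non-convex regions under nondegeneracy conditions. The logarithm in the VC bound is present already for a disk, where $\Lambda=1/4$. The dimension factor is not: $\Lambda<2$ for every $m$. We also determine how small a false negative penalty must be for weighted loss minimization to obey the same law.

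## 1 INTRODUCTION

In this paper we compute the false positive probability of the classifier that statistical verification returns.

Let $m\ge2$, and let the *input space* $X\subset\mathbb R^m$ be a compact hyper-rectangle. We draw $n$ inputs independently from a distribution $F$ on $X$, whose density $f$ extends to a positive $C^1$ function near $X$. An input $x$ is *safe* if $g(x)\le0$, where $g:\mathbb R^m\to\mathbb R$ is fixed and continuous. The hypotheses are the open axis-parallel hyper-rectangles in $X$, called *boxes*. Their VC dimension is $d=2m$. The *coverage* and *false positive probability* of a box $h$ are

$$V(h)=\int_h f,\qquad L(h)=\int_{h\cap\{g>0\}}f,$$

and $V_n,L_n$ are their empirical versions. A box is *safe* if $L(h)=0$, and *consistent* if $L_n(h)=0$. The procedure of Ha & Samad (Table 1) returns a consistent box $\hat h_n$ that maximizes $V_n$. Ties may be broken in any measurable way. Our goal is

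> *to find the asymptotic value of $L(\hat h_n)$ for a fixed safe region.*

The answer depends on how freely the largest safe box can slide inside the region. Suppose that it touches the boundary at some of its corners, and has $q$ independent deformations that preserve safety and coverage to first order. We prove that

$$\frac{n}{\ln n}L(\hat h_n)\longrightarrow\frac qd\quad\text{in probability.}$$

Informally, a corner can enter the unsafe region to depth about $n^{-1/m}$ before meeting a sample point. Sliding the box by $n^{-1/(2m)}$ costs no more coverage than this gains. The procedure therefore searches about $n^{q/d}$ positions for a gap in the data, and the largest gap has probability about $(q/d)\ln n/n$.

A proof must account for the fact that different corners share faces and cannot choose their gaps independently. In a non-convex region, the box can also touch the boundary on edges and faces, which act on different scales. Theorem 3.2 treats corners, and Theorem 3.4 gives the general formula.

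## 2 VC ANALYSIS

### 2.1 UPPER BOUNDS

We use two known results.

**Theorem 2.1 (False Positive Bounds (Blumer et al., 1989; Anthony & Shawe-Taylor, 1993; Ha & Samad)).** *For $n\ge d$, each of the following holds for all boxes with probability at least $1-\delta$:*

$$L_n(h)=0\ \Rightarrow\ L(h)\le\frac2n\Big(d\log_2\frac{2en}d+\log_2\frac2\delta\Big),$$

$$L(h)\le2L_n(h)+\frac4n\Big(d\ln\frac{2en}d+\ln\frac4\delta\Big).$$

**Theorem 2.2 (Uniform Convergence (Kiefer, 1961)).** $\sup_h|V_n(h)-V(h)|=O_P(n^{-1/2})$.

### 2.2 THE LOGARITHMIC FACTOR

The logarithm in Theorem 2.1 has been studied mainly for realizable problems. The *smallest* box containing the positive examples avoids it, while consistent learners in general need it (Auer & Ortner, 2007; Hanneke, 2016). Hanneke & Xu (2024) characterize the classes for which some fixed realizable distribution and some consistent learner give error of order $\ln n/n$ infinitely often. We consider a specific learner and a region that no box fits, and obtain a limit with its constant.

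In scenario optimization, convex programs in $d$ variables have violation probability $O_P(d/n)$ (Campi & Garatti, 2008), and non-convex programs admit data-dependent bounds (Garatti & Campi, 2024). Excluding a point from a box is a non-convex constraint, even when the safe region is convex.

The closest probabilistic work concerns the largest gap in a random point set (Janson, 1987; Arizmendi & Salazar, 2015; Hinrichs et al., 2020; Peres & Yang, 2026). There the size of the gap is itself maximized. Here several coupled gaps arise as a by-product of maximizing coverage. We use the first and second moment methods familiar from such problems. A system with one first-moment inequality per subset also governs small subgraphs of random graphs (Bollobás, 1981) and nonhierarchical random energy models (Bolthausen & Kistler, 2006).

## 3 EXACT ANALYSIS OF THE LARGEST CONSISTENT BOX

Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $e_i$ are the unit vectors. The letter $C$ denotes positive constants independent of $n$. A quantity is *polynomially small* if it is $O(n^{-\alpha})$ for some $\alpha>0$. An event holds *with high probability* (w.h.p.) if its complement has polynomially small probability.

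### 3.1 CONTACTS

We make three standing assumptions. Corollary 3.3 verifies them for convex regions.

**(A1)** Among safe boxes, $V$ has a unique maximizer $h^*$, and $V(h^*)>0$.

Number the $d$ faces of $h^*$, and identify $\theta\in\mathbb R^d$ with the box obtained by moving face $i$ outward by $\theta_i$. Then $V(\theta)$ is $C^2$ near $0$, and every coordinate of $\xi=\nabla V(0)$ is positive.

**(A2)** On the closure of $h^*$, the function $g$ has finitely many zeros, all on the boundary. Near each zero, $g$ is $C^3$. Its derivative along the outward normal of each face through the zero is positive, and its Hessian in the remaining coordinates is negative definite.

**(A3)** Safe boxes near $h^*$ satisfy $V(\theta)\le V(0)-|\theta|^2/C$.

Each zero in (A2) is a *contact* $c$. Let $I_c$ be the set of faces through it, and call $|I_c|$ its *order*. Thus corners have order $m$. Let $\varphi_c(\theta)$ be the maximum of $g$, near $c$, on the intersection of the faces $I_c$ of the box $\theta$. A face $i$ of $h^*$ that lies in $\partial X$ is a *wall*. We count it as a contact of order one, with $I_c=\{i\}$ and $\varphi_c=\theta_i$.

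By the implicit function theorem, $\varphi_c$ is a $C^2$ function of $\theta_{I_c}$. Its gradient $a_c=\nabla\varphi_c(0)$ is positive on $I_c$ and zero elsewhere. A small $\theta$ is a safe box in $X$ exactly when all $\varphi_c(\theta)\le0$.

By compactness, the unsafe part of a small $\theta$ splits into pieces $D_c(\theta)$ lying in fixed disjoint neighborhoods of the zeros. For walls we put $D_c=\emptyset$. Each piece depends only on $\theta_{I_c}$ and increases with it.

Consider a zero of order $k$. Describe a nearby point by its distances $u$ from the faces $I_c$, and by its offset $u'$ from the maximizer defining $\varphi_c$ in the other $m-k$ coordinates. Then

$$g=\varphi_c(\theta)-(1+o(1))\big(a_c\cdot u+Q(u')\big),$$

where $Q$ is a positive definite quadratic form. Hence $D_c(\theta)$ lies within $C\varphi_c(\theta)_+$ of each face in $I_c$. By scaling, there is $w_c>0$ such that

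$$\int_{D_c(\theta)}f=(w_c+o(1))\,\varphi_c(\theta)_+^{(m+k)/2}\qquad(\theta\to0).\tag{3.1}$$

We therefore define

$$\tau_k=\Big(\frac{\ln n}n\Big)^{2/(m+k)},\qquad M_c(\theta)=\frac n{\ln n}\int_{D_c(\theta)}f .$$

For a set $J$ of contacts, write $M_J=\sum_{c\in J}M_c$ and $I_J=\bigcup_{c\in J}I_c$.

If $\theta$ and $t\ge0$ are small and all $\varphi_c(\theta)\le t$, then $\theta-Ct\mathbf 1$ is safe. Applying (A3) to this box gives

$$V(\theta)\le V(0)+Ct-|\theta|^2/C.\tag{3.2}$$

#### The Localization Argument

Let $A_k$ be the set of faces that belong to a contact of order greater than $k$. For $b\in\mathbb R^{A_k}$ we define a problem $\Pi_k(b)$. A box $\theta$ in $X$ is *admissible* if $|\theta|\le1/\ln n$, $\theta_{A_k}\le b$, and $D_c(\theta)$ contains no sample point for every contact of order at most $k$. It is a *solution* if, in addition, its coverage is within

$$\epsilon_n=n^{-1/2}(\ln n)^{1/4}$$

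of the supremum over admissible boxes. Note that $\epsilon_n=o(\tau_k)$ for $k\ge2$. Since $A_m=\emptyset$, the problem $\Pi_m$ has no parameter.

With probability tending to one, $\hat h_n$ is a solution of $\Pi_m$. Indeed, Theorem 2.2 gives $V(\hat h_n)\ge V(h)-\epsilon_n$ for every consistent $h$, including $h^*$, and Theorem 2.1 gives $L(\hat h_n)=O(\ln n/n)$. By (A1) and compactness, its parameter $\hat\theta$ tends to zero. Then 3.1 gives $\varphi_c(\hat\theta)\le C\tau_m$, and 3.2 gives $|\hat\theta|=O(\sqrt{\tau_m})$.

The problems $\Pi_k(b)$ involve only the sample points in $\bigcup_cD_c(\mathbf 1/\ln n)$, a set of probability $o(1)$. The laws $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ are within total variation distance $\pi$ (Barbour & Hall, 1984). In analyzing solutions, we may therefore take the sample to be a Poisson process of intensity $nF$. Points near different contacts are then independent. We call a set *empty* if it contains no sample point.

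Two preliminary bounds follow. First, rounding $\theta$ down to the grid $n^{-1}\mathbb Z^d$ changes $M_c$ by $o(1)$, and there are at most $n^d$ relevant grid points. A union bound shows that w.h.p., for all boxes in $X$ with $|\theta|\le1/\ln n$,

$$D_c(\theta)\text{ empty}\ \Rightarrow\ M_c(\theta)\le d+2.\tag{3.3}$$

Second, for a contact of order one the pieces are nested. Every piece with $M_c>\eta$ contains a fixed piece with $M_c=\eta$, which is empty with probability $n^{-\eta}$. So for each $\eta>0$, w.h.p.,

$$|I_c|=1,\ D_c(\theta)\text{ empty}\ \Rightarrow\ M_c(\theta)\le\eta.\tag{3.4}$$

### 3.2 CONTACTS OF A SINGLE ORDER

Fix $k\ge2$ and a deterministic sequence $b=b^{(n)}$. Put $\tau=\tau_k$ and $p=(m+k)/2$, and let $\mathcal C$ be the set of contacts of order $k$.

The *constraints* of $\Pi_k(b)$ are the functions $\varphi_c$ of order at most $k$, and the functions $\theta_i-b_i$ for $i\in A_k$. Those belonging to $\mathcal C$ are *soft*, and the others are *hard*. Every constraint $\psi$ has a nonnegative, nonzero gradient $a_\psi$ at $0$.

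We first isolate the geometry that the probabilistic argument needs. A *window* consists of a closed convex cone $Y$ with nonempty interior in a Euclidean space (possibly of dimension zero), and continuous maps $y\mapsto\gamma_n(y)\in\mathbb R^d$. On each bounded set, these maps must be defined for large $n$ and uniformly polynomially small. We require four properties.

**(W1)** All constraints are nonpositive at $\gamma_n(0)$, and $[V(\gamma_n(y))-V(\gamma_n(0))]/\tau\to G(y)$ uniformly on bounded sets. Each constraint is either *binding* or *loose*. For a binding constraint, $\psi(\gamma_n(y))/\tau$ tends to a finite limit $G_\psi(y)$ uniformly on bounded sets. For a loose one, it tends to $-\infty$ uniformly on compact subsets of the interior of $Y$.

**(W2)** For every $C$ there is a compact $\Omega\subset Y\times\mathbb R^d$ such that the following holds for large $n$. If $|\theta|\le1/\ln n$, $V(\theta)\ge V(\gamma_n(0))-\tau$, and all $\psi(\theta)\le C\tau$, then $\theta=\gamma_n(y)+\tau v$ for some $(y,v)\in\Omega$.

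**(W3)** The coordinates $\gamma_n(y)_{A_k}$ do not depend on $y$. There is a submodular function $r$ on the subsets of $\mathcal C$, with $r(\emptyset)=0$, such that on each bounded set the map $y\mapsto\gamma_n(y)_{I_J}$ behaves as follows. Its image is covered by $O(\tau^{-r(J)/2})$ balls of radius $\tau$, and the preimage of any ball of radius $\tau$ has volume $O(\tau^{r(J)/2})$.

**(W4)** If $\xi$ is a nonnegative combination of the $e_i$ with $i\in I_J$ and the gradients of the binding hard constraints, then $r(J)=r(\mathcal C)$.

Assume that a window exists, and put $\ell(J)=r(J)/(m+k)$, so that $\tau^{-r(J)/2}=n^{\ell(J)+o(1)}$.

#### The Covering Argument

By 3.1 and 3.3, w.h.p. every solution has $\psi\le C\tau$ for soft constraints and $\psi\le o(\tau)$ for hard ones. Since $\gamma_n(0)$ is admissible, (W2) applies. Every solution thus belongs to the deterministic set $W_n$ of boxes in $X$ that have the form $\gamma_n(y)+\tau v$ with $(y,v)\in\Omega$, and satisfy $\varphi_c\le C\tau$ for $c\in\mathcal C$.

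Fix $J\subseteq\mathcal C$, and partition $\mathbb R^{A_k\cup I_J}$ into cubes of side $\tau/\ln n$. By (W3), the projection of $W_n$ meets at most $n^{\ell(J)+o(1)}$ cubes. Call a cube $(J,x)$-*good* if it contains the projection of some $\theta\in W_n$ with $M_J(\theta)\ge x$ and $D_c(\theta)$ empty for all $c\in J$.

At the lower vertex of a good cube these pieces are still empty, and $M_J\ge x-o(1)$ by 3.1. For a given cube, this has probability at most $n^{-x+o(1)}$. Hence

$$E[\text{number of }(J,x)\text{-good cubes}]\le n^{\ell(J)-x+o(1)}.\tag{3.5}$$

In particular, for each $\eta>0$, w.h.p. every solution satisfies

$$M_J(\theta)\le\ell(J)+\eta\quad\text{for all }J\subseteq\mathcal C.\tag{3.6}$$

#### The Second Moment Argument

For a binding constraint, put $u_\psi(y,v)=G_\psi(y)+a_\psi\cdot v$. This is the limit of $\psi(\gamma_n(y)+\tau v)/\tau$. We write $u_c$ when $\psi=\varphi_c$. Consider the program of maximizing

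$$\Gamma(y,v)=G(y)+\xi\cdot v$$

over $Y\times\mathbb R^d$, subject to $u_\psi\le0$ for the binding hard constraints and

$$\sum_{c\in J}w_c(u_c)_+^p\le\ell(J)\tag{3.7}$$

for every set $J\subseteq\mathcal C$ of binding contacts. The pair $(0,0)$ is feasible. Let $\kappa$ be the supremum.

We claim that for each feasible $(y,v)$ and $\eta>0$, w.h.p. some admissible box has

$$V(\theta)\ge V(\gamma_n(0))+(\Gamma(y,v)-\eta)\tau.\tag{3.8}$$

Subtract a small positive multiple of $\mathbf 1$ from $v$ to obtain $v'$. This lowers every $u_\psi$ strictly. We can then choose a small closed ball $O$ in the interior of $Y$, close to $y$, such that

$$\Gamma(y',v')>\Gamma(y,v)-\eta,\qquad u_\psi(y',v')<u_\psi(y,v)$$

for all $y'\in O$ and all binding $\psi$. Put $\theta(y')=\gamma_n(y')+\tau v'$, and let $J_+$ be the set of binding $c\in\mathcal C$ with $u_c(y,v)>0$.

For large $n$, each $\theta(y')$ satisfies 3.8, and all its constraints outside $J_+$ are negative. It is therefore admissible as soon as $D(y')=\bigcup_{c\in J_+}D_c(\theta(y'))$ is empty. By 3.1 and 3.7, there is $\sigma>0$ such that $M_J(\theta(y'))\le\ell(J)-\sigma$ for all nonempty $J\subseteq J_+$.

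Let $\nu$ be the uniform distribution on $O$, and define

$$Z=\int e^{nF(D(y'))}\,\mathbb I\{D(y')\text{ empty}\}\,d\nu(y').$$

Then $EZ=1$ and

$$EZ^2=\iint e^{nF(D(y')\cap D(y''))}\,d\nu(y')\,d\nu(y'').$$

Given $(y',y'')$, let $J$ be the set of contacts at which the two pieces intersect. If $J=\emptyset$, the integrand is one. Otherwise it is at most $n^{\ell(J)-\sigma}$, and the faces $I_J$ of the two boxes are within $O(\tau)$ of each other. By (W3), such pairs have measure at most $n^{-\ell(J)+o(1)}$. Thus

$$P\{Z=0\}\le EZ^2-1\le n^{-\sigma+o(1)},$$

which proves the claim. Since solutions exist and are w.h.p. represented in $\Omega$, the claim also shows that $\kappa\le\max_\Omega\Gamma<\infty$.

#### The Saturation Argument

We next show that every maximizer $(y,v)$ of the program satisfies

$$\sum_{c\in\mathcal C\text{ binding}}w_c(u_c)_+^p\ge\ell(\mathcal C).\tag{3.9}$$

Call $J$ *tight* if equality holds in 3.7. The left side of 3.7 is additive in $J$ and the right side is submodular, so a union of tight sets is tight. Let $J^*$ be the largest tight set.

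Suppose that a direction $v'$ satisfies $v'_{I_{J^*}}\le0$, and $a_\psi\cdot v'\le0$ for all binding hard constraints. A small step in this direction increases no tight sum and preserves feasibility. Hence $\xi\cdot v'\le0$. By Farkas' lemma, $\xi$ is a nonnegative combination of the kind in (W4). It follows that $\ell(J^*)=\ell(\mathcal C)$, which proves 3.9.

By compactness, for each $\eta>0$ there is $\eta'>0$ with the following property: any point of $\Omega$ that violates the inequalities of the program by at most $\eta'$, and has $\Gamma\ge\kappa-\eta'$, satisfies 3.9 up to $\eta/2$.

W.h.p. every solution is represented by such a point. Its hard constraints are at most $o(\tau)$, 3.6 controls the sums in 3.7, and 3.8 together with $\epsilon_n=o(\tau)$ controls $\Gamma$. Finally, $M_c=w_c(u_c)_+^p+o(1)$ for binding $c\in\mathcal C$. Combining this lower bound with 3.6 gives the following.

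**Lemma 3.1 (Contacts of a Single Order).** *If $\Pi_k(b)$ has a window, then for each $\eta>0$, w.h.p. every solution satisfies*

$$\Big|M_{\mathcal C}(\theta)-\frac{r(\mathcal C)}{m+k}\Big|\le\eta.$$

### 3.3 CORNER CONTACTS AND CONVEX REGIONS

Suppose that every contact has order $m$ or $1$, as is automatic in the plane. Define the *critical cone*

$$Y=\{y\in\mathbb R^d:\ \xi\cdot y\ge0,\ \ a_c\cdot y\le0\text{ for all }c\},$$

and let $T$ be its span. We check that $\gamma_n(y)=\sqrt\tau\,y$, for $y\in T$, is a window for $\Pi_m$.

If all $a_c\cdot y\le0$ and $s>0$, then $t(y-s\mathbf 1)$ is safe for small $t>0$. The optimality of $h^*$ therefore gives

$$a_c\cdot y\le0\text{ for all }c\ \Rightarrow\ \xi\cdot y\le0.\tag{3.10}$$

In particular $\xi\perp T$. Taylor's formula now gives (W1). Contacts with $a_c\perp T$ are binding. The others are loose, because $a_c\cdot y<0$ in the relative interior of $Y$.

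For $\theta$ as in (W2), 3.2 gives $|\theta|=O(\sqrt\tau)$. Hence $a_c\cdot\theta\le C\tau$ and $\xi\cdot\theta\ge-C\tau$. The distance to a fixed polyhedral cone is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). So $\theta$ is within $O(\tau)$ of $Y$, which gives (W2).

Property (W3) holds with $r(J)$ equal to the dimension of the projection of $T$ onto the coordinates $I_J$. This is the dimension of the span of those coordinate functionals on $T$, so it is submodular.

For (W4), recall that all coordinates of $\xi$ are positive. Every face outside $I_J$ must therefore belong to a binding contact of order one. Such coordinates vanish on $T$, so $r(J)=\dim T$. By the saturation argument or directly from 3.10, the same value holds for $J=\mathcal C$: Farkas' lemma writes $\xi=\sum_c\mu_ca_c$ with $\mu_c\ge0$, and each contact with $\mu_c>0$ is binding because $\xi\perp T$.

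Lemma 3.1 and 3.4 now give the first main result.

**Theorem 3.2 (Corner Contacts).** *Assume (A1)–(A3), and suppose that every contact has order $m$ or $1$. If the critical cone has dimension $q$, then*

$$\frac n{\ln n}L(\hat h_n)\longrightarrow\frac q{2m}\quad\text{in probability.}$$

Now suppose that $f$ is log-concave on $X$, and that $g$ is $C^3$, has positive definite Hessian, and is negative somewhere in $X$. Let $h^*$ be any safe box of largest coverage. By strict convexity, the zeros of $g$ on its closure are corners, and $g$ has negative derivative along every edge leaving such a corner. This is (A2).

As above, $\xi=\sum_c\mu_ca_c$ with $\mu_c\ge0$. Since $\xi$ is positive, every face belongs to a contact with $\mu_c>0$. Every nonempty safe box satisfies

$$a_c\cdot\theta\le-|\theta_{I_c}|^2/C.$$

For corners this follows from strong convexity, and for walls from $-C\le\theta_i\le0$. Summing gives $\xi\cdot\theta\le-|\theta|^2/C$.

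Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln V$ is concave in $\theta$. Thus $\ln V(\theta)\le\ln V(0)-|\theta|^2/C$, which gives both (A1) and (A3).

Finally, every $a_c$ with $\mu_c>0$ is orthogonal to $Y$. No contact contains two opposite faces, so at least two of these vectors are independent. Hence $q\le2m-2$.

**Corollary 3.3 (Convex Safe Regions).** *Let $f$ be log-concave. Let $g$ be $C^3$ with positive definite Hessian, and negative somewhere in $X$. Then the conclusion of Theorem 3.2 holds, and its limit is at most $1-1/m$.*

### 3.4 CONTACTS OF SEVERAL ORDERS

Define

$$T_k=\{v:\ a_c\cdot v=0\text{ for all }c,\ \ v_{A_k}=0\},\qquad q_k=\dim T_k.$$

These are the sliding directions that remain once the contacts of order greater than $k$ have been positioned. We impose three nondegeneracy conditions.

**(B1)** For each set $P$ of faces, the map $\theta\mapsto((\varphi_c(\theta))_c,\theta_P)$ has constant rank near $0$.

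**(B2)** $\xi=\sum_c\mu_ca_c$ with all $\mu_c>0$.

**(B3)** Let $k\ge1$ and $A_k\ne\emptyset$. If a subset of $\{e_i:i\in A_k\}\cup\{a_c:|I_c|\le k\}$ has $\xi$ in its span, then it spans $T_k^\perp$.

If the sets $I_c$ are pairwise disjoint, then (B1) and (B3) are automatic. For (B1), the Jacobian splits into blocks, and each $\nabla\varphi_c$ is positive on its block. For (B3), positivity of $\xi$ forces the subset to contain every listed vector.

#### The Straightening Argument

Let $k\ge2$ with $\mathcal C\ne\emptyset$, and let $b$ be polynomially small. We show that every subsequence has a further subsequence along which $\Pi_k(b)$ has a window with $r(\mathcal C)=q_k-q_{k-1}$.

By (B1) and the constant rank theorem, there is a $C^2$ chart $\theta=\Psi(\omega,s)$, with $\Psi(0,0)=0$ and $s\in\mathbb R^{q_k}$, in which $\theta_{A_k}$ and all $\varphi_c$ depend only on $\omega$. The $s$-directions at the origin span $T_k$. The boxes $\Psi(0,s)$ are safe, so by (A3) the Hessian of $V\circ\Psi$ in $s$ is uniformly negative definite near the origin.

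Let $\theta^\circ=\Psi(\omega^\circ,s^\circ)$ maximize $V$ over $|\theta|\le1/\ln n$, subject to all constraints being nonpositive. The box $-|b|\mathbf 1$ is a competitor, and $\varphi_c(\theta^\circ)\le C|b|$ for every contact. By 3.2, $|\theta^\circ|^2=O(|b|)$. The constraints do not involve $s$, so the $s$-gradient of $V\circ\Psi$ vanishes at $(\omega^\circ,s^\circ)$. Set

$$Y=\mathbb R^{q_k},\qquad\gamma_n(y)=\Psi(\omega^\circ,s^\circ+\sqrt\tau\,y).$$

Each constraint is constant in $y$. Passing to a subsequence on which every $\psi(\theta^\circ)/\tau$ converges in $[-\infty,0]$ gives (W1).

For (W2), note that the direction $-\mathbf 1$ strictly decreases every constraint. The Karush-Kuhn-Tucker conditions therefore hold at $\theta^\circ$, and taking the inner product with $\mathbf 1$ shows that the multipliers are bounded. Along a subsequence they converge. We obtain a set $\mathcal A$ of constraints, all vanishing at $\theta^\circ$, such that

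$$\xi=\sum_{\psi\in\mathcal A}\lambda_\psi a_\psi,\qquad\lambda_\psi>0.$$

By (B3), these gradients span $T_k^\perp$. If $A_k=\emptyset$, then $\theta^\circ=0$, and (B2) supplies such a set instead.

Let $\theta=\Psi(\omega,s)$ be as in (W2). Put $\Delta=\omega-\omega^\circ$ and $t_\psi=a_\psi\cdot\partial_\omega\Psi(0,0)\Delta$. The spanning property gives $|\Delta|\le C\max_{\mathcal A}|t_\psi|$. Expanding the constraints in $\mathcal A$ gives

$$t_\psi\le C\tau+o(|\Delta|).$$

Expanding the coverage, first in $s$ and then in $\omega$, gives

$$-\tau\le V(\theta)-V(\theta^\circ)\le\sum_{\psi\in\mathcal A}\lambda_\psi t_\psi+o(|\Delta|)-|s-s^\circ|^2/C.$$

Together these imply $|t_\psi|\le C\tau+o(|\Delta|)$. Hence $|\Delta|=O(\tau)$ and $|s-s^\circ|=O(\sqrt\tau)$, which is (W2).

Let $r(J)$ be the dimension of the projection of $T_k$ onto $I_J$. By (B1), we can choose $r(J)$ of the coordinates $\theta_{I_J}$ that form part of a chart together with $\omega$, and the remaining coordinates of $\theta_{I_J}$ are $C^1$ functions of these and $\omega$. In such a chart, a bounded set of $y$ corresponds to a set of diameter $O(\sqrt\tau)$ in the slice $\omega=\omega^\circ$. The covering and volume bounds of (W3) follow.

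Finally, under the hypothesis of (W4), condition (B3) at level $k-1$ shows that the vectors involved span $T_{k-1}^\perp$. The vectors of $T_k$ that vanish on $I_J$ are then exactly those of $T_{k-1}$. Hence $r(J)=q_k-q_{k-1}=r(\mathcal C)$.

#### The Rounding Argument

Put $\Lambda_k=\sum_{j=2}^k(q_j-q_{j-1})/(m+j)$. We prove the following statement by induction on $k$.

> $(S_k)$ *For all $\alpha,\eta>0$ there is $\zeta>0$ such that the following holds for large $n$. For each $b$ with $|b|\le n^{-\alpha}$, with probability at least $1-n^{-\zeta}$, every solution of $\Pi_k(b)$ has $\big|\sum_{|I_c|\le k}M_c-\Lambda_k\big|\le\eta$.*

The case $k=1$ is 3.4. If there is no contact of order $k$, then $(S_k)$ coincides with $(S_{k-1})$.

Otherwise, suppose that $(S_k)$ fails. Then along some subsequence, and for some choice of $b^{(n)}$, its failure probability is $n^{-o(1)}$. Pass to a further subsequence with a window. The set $W_n$ is polynomially small, say $|\theta|\le n^{-\alpha'}/2$ on $W_n$, with $\tau=o(n^{-\alpha'})$. Let $\zeta'$ be given by $(S_{k-1})$ for $\alpha'$ and $\eta/2$, and choose $0<\eta'<\min(\eta/2,\zeta'/4)$.

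By Lemma 3.1, w.h.p. every solution has $|M_{\mathcal C}-\ell(\mathcal C)|\le\eta'$. Its projection onto $A_{k-1}=A_k\cup I_{\mathcal C}$ then lies in a $(\mathcal C,\ell(\mathcal C)-\eta')$-good cube. By 3.5 and Markov's inequality, w.h.p. there are at most $n^{2\eta'}$ such cubes.

For a cube with upper vertex $\theta^+$, let $\Sigma$ be the set of sample points in $\bigcup_{c\in\mathcal C}D_c(\theta^+)$. There are polynomially many cubes meeting the projection of $W_n$, and for each of them $|\Sigma|$ is Poisson with mean $O(\ln n)$. So w.h.p. $|\Sigma|\le\ln^2n$ for all of them.

Given a solution $\theta$ and its cube, round each $\theta_i$, $i\in A_{k-1}$, up to the least value $b'_i\ge\theta_i$ among:

- $\theta_i^+$;
- $b_i$, if $i\in A_k$;
- the positions at which the hyperplane of face $i$ passes through a point of $\Sigma$.

Because boxes are open, this rounding adds no sample point to any $D_c$ with $c\in\mathcal C$. Every box admissible for $\Pi_{k-1}(b')$ is therefore admissible for $\Pi_k(b)$. Since $\theta$ is one of these boxes, it is a solution of $\Pi_{k-1}(b')$.

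W.h.p., the possible vectors $b'$ form a list of length at most $n^{3\eta'}$, and each has $|b'|\le n^{-\alpha'}$. The list depends only on the sample near contacts of order $k$. For fixed $b'$, the problem $\Pi_{k-1}(b')$ depends only on the sample near contacts of lower order.

We may thus condition on the list and apply $(S_{k-1})$ to each entry. The total failure probability is at most $n^{3\eta'-\zeta'}$. Adding the contributions of order $k$ and of lower orders shows that the conclusion of $(S_k)$ holds w.h.p. along our subsequence, a contradiction.

Statement $(S_m)$ gives the general formula.

**Theorem 3.4 (Contacts of Arbitrary Order).** *Under (A1)–(A3) and (B1)–(B3),*

$$\frac n{\ln n}L(\hat h_n)\longrightarrow\Lambda=\sum_{k=2}^m\frac{q_k-q_{k-1}}{m+k}\quad\text{in probability.}$$

*In particular, $\Lambda\le2m/(m+2)<2$.*

### 3.5 THE EFFECT OF A FALSE NEGATIVE PENALTY

Return to the assumptions of Theorem 3.2, and put $\tau=\tau_m$. Give false positives loss $1$ and false negatives loss $\rho=\rho_n\in(0,1]$. Up to a constant, the empirical weighted loss is $(1+\rho)L_n-\rho V_n$. Let $\tilde h_n$ minimize it. With probability tending to one, comparison with any consistent $h$ gives

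$$0\le L_n(\tilde h_n)\le\rho\,\big(V(\tilde h_n)-V(h)+\epsilon_n\big).\tag{3.11}$$

Suppose first that $\rho=o(\tau^{m-1})$. By 3.11, Theorem 2.1 and (A1), $\tilde h_n$ converges to $h^*$. Put $t=\max_c\varphi_c(\tilde h_n)_+$. Combining 3.1, 3.2 and 3.11 with Theorem 2.1 gives

$$t^m\le C\big(\rho(t+\tau)+\tau^m\big).$$

Hence $t=O(\tau)$, and $nL_n(\tilde h_n)=O(n\rho\tau)=o(\ln n)$.

Thus $\tilde h_n$ has all the properties of a solution of $\Pi_m$, except that its pieces may contain $o(\ln n)$ points. Emptiness of a solution's pieces was used only in 3.3–3.5, through the bound $n^{-x+o(1)}$. For fixed $x>0$, a Poisson variable with mean at least $x\ln n$ falls below a given $o(\ln n)$ threshold with probability at most $n^{-x+o(1)}$ as well. The proof of Theorem 3.2 therefore applies to $\tilde h_n$.

Suppose instead that $\rho/\tau^{m-1}\to\infty$ and $q>0$. Fix $R$. If $L(\tilde h_n)\le R\tau^m$, then 3.11 and (A1) again place $\tilde h_n$ near $h^*$, and 3.1 and 3.2 give $V(\tilde h_n)\le V(0)+C_R\tau$.

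Since $q>0$, some face has no contact of order one. Moving this face of $h^*$ outward by a large multiple of $\tau$ gives a box with coverage at least $V(0)+(C_R+1)\tau$, and with $L_n=O_P(\tau^m)=o_P(\rho\tau)$. With probability tending to one, this box would have smaller weighted loss than $\tilde h_n$. Hence $P\{L(\tilde h_n)\le R\tau^m\}\to0$.

**Theorem 3.5 (Weighted Loss).** *Under the assumptions of Theorem 3.2, let $\rho_n^*=(\ln n/n)^{1-1/m}$. If $\rho_n/\rho_n^*\to0$, then $nL(\tilde h_n)/\ln n\to q/(2m)$ in probability. If $\rho_n/\rho_n^*\to\infty$ and $q>0$, then $nL(\tilde h_n)/\ln n\to\infty$ in probability.*

## 4 APPLICATIONS

In this section we evaluate $\Lambda$ for three regions with uniform inputs, and compare it with the VC bound. In the first two, the safe region lies in the interior of $X$.

**A ball.** Let $g=\sum_ix_i^2-1$. By uniqueness and symmetry, $h^*$ is the inscribed cube, and all $2^m$ corners are contacts. Write $y_i^\pm$ for the displacements of the two faces normal to axis $i$. The critical cone requires $\sum_iy_i^{\sigma_i}\le0$ for every sign vector $\sigma$, and $\sum_i(y_i^++y_i^-)\ge0$. Averaging over $\sigma$ forces equality throughout. Hence $y_i^+=y_i^-$ and $\sum_iy_i^+=0$, so

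$$q=m-1,\qquad\Lambda=\frac{m-1}{2m}.$$

**A tilted ellipsoid.** Add $\beta(\sum_ix_i)^2$ to $g$, with $\beta>0$. The inscribed centered cube now touches at just two opposite corners. The vector $\xi$ is a positive combination of their two gradients, so this cube is optimal by concavity of $\ln V$. The critical cone is their orthogonal complement, and

$$q=2m-2,\qquad\Lambda=1-\frac1m.$$

Corollary 3.3 is therefore sharp, and an arbitrarily small deformation of a ball doubles the constant.

**A non-convex region.** Let $X=[-1.1,1.1]^2\times[0,2]$ and

$$g=\max\big\{(x_1)_+^2+(x_2)_+^2+x_3^2-4,\ \ -x_1-x_2-2-(x_3-1)^2\big\}.$$

The box $(-1,1)^2\times(0,\sqrt2)$ has a corner contact at $(1,1,\sqrt2)$, an edge contact at $(-1,-1,1)$, and the wall $x_3=0$. Their face sets are disjoint, and direct differentiation gives (A2) and (B2).

A box that misses the plane $x_3=1$ has volume at most $4.84<4\sqrt2$. For every other safe box, the three constraints give $\xi\cdot\theta\le-|\theta_{\rm upper}|^2/C$, where $\theta_{\rm upper}$ lists the three upper faces. The logarithm of the volume is also strongly concave in the side lengths. Together these facts give (A1) and (A3). Here $(q_1,q_2,q_3)=(0,1,3)$, so

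$$\Lambda=\frac15+\frac26=\frac8{15}.$$

**Comparison with the VC bound.** The first bound in Theorem 2.1 is asymptotic to $(4m/\ln2)\ln n/n$. Ha & Samad verify a flight controller with $m=4$ inputs, for which this coefficient is about $23.1$. For every region covered by Corollary 3.3, the true coefficient is at most $3/4$. The bound is thus asymptotically more than thirty times too large, although it has the correct order in $n$ whenever $q>0$. This comparison concerns the exact optimizer in their Table 1. Their experiment searched a finite random collection of boxes, which our theorems do not cover.

## 5 CONCLUDING REMARKS

We have found the leading constant in the false positive probability of the largest consistent box. Each direction in which the best safe box can slide contributes $1/(m+k)$, where $k$ is the order of the contacts that settle that direction. The logarithm in the VC bound therefore appears for a fixed disk, whatever the tie-breaking rule, while its coefficient stays bounded in all dimensions.

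These results are limits for a fixed region, and we give no rate of convergence. They do not replace a finite-sample certificate. The jump between the ball and the ellipsoid also suggests that convergence can be slow near a change in the set of contacts. We expect the assumptions of Theorem 3.4 to hold for generic smooth regions, but have not proved this. The behavior at $\rho_n\asymp\rho_n^*$ and the fluctuations of $L(\hat h_n)$ remain open.

## References

Anthony, M. and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

Arizmendi, O. and G. Salazar. Large area convex holes in random point sets. arXiv:1506.04307, 2015.

Auer, P. and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

Barbour, A. D. and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.

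Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

Bollobás, B. Threshold functions for small subgraphs. *Math. Proc. Cambridge Philos. Soc.*, 90:197–206, 1981.

Bolthausen, E. and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability*, 16:1–14, 2006.

Campi, M. C. and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 19:1211–1230, 2008.

Garatti, S. and M. C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 2024. doi:10.1007/s10107-024-02074-3.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International, undated.

Hanneke, S. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17, 2016.

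Hanneke, S. and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024. arXiv:2412.02810.

Hinrichs, A., D. Krieg, R. J. Kunsch, and D. Rudolf. Expected dispersion of uniformly distributed points. *Journal of Complexity*, 61, 2020.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

Janson, S. Maximal spacings in several dimensions. *Annals of Probability*, 15:274–280, 1987.

Kiefer, J. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660, 1961.

Peres, Y. and B. Yang. Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790, 2026.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
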